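# A sharp threshold for joint densities of stationary beliefs in social networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the gossip model of Acemoglu, Como, Fagnani, and Ozdaglar, stubborn agents keep the beliefs of a society fluctuating, and the belief vector converges in law. With one regular agent the limit is a Bernoulli convolution, whose absolute continuity depends on the arithmetic of the trust parameter. We consider $n\ge2$ regular agents who form a strongly connected network, have trust parameters in $(0,1)$, and hear at least two different stubborn opinions. Let $d$ be the dimension of the stationary law. We prove that any $k$ beliefs have a joint density if $k<d$, while their joint law is singular if $k>d$. The critical case $k=d$ is left open.

On undirected networks of bounded degree, with equal activation rates and any fixed common trust parameter, we show that $d$ grows linearly with $n$. Hence every group containing at most a certain positive fraction of the population has a joint density.

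The threshold follows from a Marstrand–Mattila theorem without exceptional directions. If a self-affine measure on $\mathbb R^n$ has Zariski dense linear parts and dimension greater than $k$, then all its projections of rank $k$ are absolutely continuous. This holds for all $n$ and $k$, with no separation or algebraicity assumption.

## 1. Introduction

A society exposed to conflicting sources need not settle on any opinion profile. Its long-run state is then a probability distribution. Do the beliefs of a group of individuals spread over a set of positive volume, or are they confined to a fractal?

Acemoglu, Como, Fagnani, and Ozdaglar [1] introduced a model in which this question is precise. Regular agents repeatedly move their beliefs towards those of random neighbors, while stubborn agents never move. They proved convergence in law and characterized the first two moments of the limit. They also observed that, with one regular agent, the limit is a Bernoulli convolution. If the trust parameter $\theta$ lies in $(1/2,1)$, this law lives on a Cantor set. It has a density for almost every $\theta<1/2$ [22], but it is singular for certain algebraic values in that range [10, 19]. Later work has studied ergodicity [12], concentration of expected beliefs [23], and Bernoulli convolutions in a mean-field opinion model [8].

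One might expect the arithmetic difficulties to grow with the number of agents. We show that, for groups that are not too large, the network removes them.

First, suppose that there are at least two regular agents, that they are strongly connected, and that trust is partial. We prove that the dimension $d$ of the stationary law is a threshold: any $k$ linearly independent linear statistics of the beliefs have a joint density if $k<d$, and a singular law if $k>d$. It does not matter which agents are observed.

Second, we estimate $d$ for the canonical construction of [1] from an undirected graph. If there are $n$ regular agents, of degree at most $\Delta$, then any $k$ of their beliefs have a joint density whenever
$$\frac{36\Delta k}{n}\le\theta\le1-\exp\Big(-\frac{n}{36\Delta k}\Big).$$
For large $n$, this range contains any given $\theta\in(0,1)$, including the values for which a lone agent has a singular law. When $\theta$ is close to one, the threshold also stays a positive fraction of $n$ below $n$.

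Third, the threshold theorem holds for all self-affine measures with Zariski dense linear parts. The classical theorem of Marstrand and Mattila [18] gives absolute continuity for *almost every* projection of rank less than the dimension. It cannot be applied to the coordinate projections that describe individual agents. We obtain absolute continuity for *every* such projection.

The closest earlier results concern the dimension of projections. Bárány, Hochman, and Rapaport [3] treated the plane. Rapaport [20] and Bárány, Käenmäki, and Kolossváry [4] treated projections of low rank under exponential separation. Li, Pan, and Zhang [17] recently treated all ranks, for directions typical for the Furstenberg measure and without separation. Full dimension, however, does not imply absolute continuity. Algom, Rodriguez Hertz, and Wang [2] proved absolute continuity of all line projections of planar self-affine measures under additional hypotheses on energies and on the dimension of the Furstenberg measure. Jin and Sahlsten [13] obtained results on all projections for self-similar systems with dense rotations in dimension at least three.

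Our proof uses the Ledrappier–Young formula [15], in the form due to Feng [11], and Li's theorem on Fourier decay of Furstenberg measures [16], which builds on Bourgain and Dyatlov [7]. Combining full dimension with Fourier decay is an idea of Shmerkin [21], whose argument needs a convolution structure that is absent here. We replace it by a random shear. The most recent meetings tilt the direction of projection slightly, and the tilt translates overlapping pieces of the measure by different amounts. Fourier decay of the tilt makes these pieces nearly orthogonal at high frequencies. As in [17], the gain originates in the positive dimension of the fibers of the projection.

Section 2 describes the model, and Section 3 states the threshold theorem. Section 4 estimates the threshold in large networks. Section 5 proves the threshold theorem, and Section 6 concludes.

**Basic Notation and Terminology.** We write $\mathrm{Gr}_k$ for the set of $k$-dimensional subspaces of $\mathbb R^n$, and $\pi_U$ for the orthogonal projection onto $U$. The image of a measure $\nu$ under a map $f$ is $f\nu$. A measure has *exact dimension* $d$ if $\log\nu(B(x,r))/\log r\to d$ as $r\to0$, for $\nu$-almost every $x$. Mutual information and relative entropy are denoted by $I(\cdot\,;\cdot)$ and $\mathrm{KL}(\cdot\|\cdot)$, and logarithms are natural. On each Euclidean space we fix a smooth radial probability density $P_1$ supported in the unit ball, and write $P_r$ for its rescaling to radius $r$. The positive constants $c,C$ may change from line to line.

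## 2. Belief evolution model

There is a set $\mathcal A$ of $n$ regular agents and a finite set $\mathcal S$ of stubborn agents. Each $s\in\mathcal S$ holds a constant belief $x_s$. The set $\mathcal E$ of directed links consists of pairs $e=(a,v)$, with $a\in\mathcal A$ and $v\ne a$. Link $e$ is activated at the times of an independent Poisson process of rate $r_e>0$. Agent $a$ then replaces her belief $X_a$ by
$$(1-\theta_e)X_a+\theta_eX_v .$$

**Assumption 1.** There are $n\ge2$ regular agents, and they induce a strongly connected graph. All trust parameters $\theta_e$ lie in $(0,1)$. At least two stubborn agents with different beliefs have incoming links.

An activation of $e$ applies an affine map $f_e(x)=A_ex+b_e$ to the vector of regular beliefs. Put $p_e=r_e/\sum_{e'}r_{e'}$. For a word $w=w_1\cdots w_t$ of links, write
$$f_w=f_{w_1}\circ\cdots\circ f_{w_t},\qquad A_w=A_{w_1}\cdots A_{w_t},\qquad p_w=p_{w_1}\cdots p_{w_t}.$$
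Let $\omega_1,\omega_2,\dots$ be independent with law $p$. They list the meetings backwards in time. By [1, Theorem 1] and its proof, the beliefs converge in law to
$$X=\lim_{t\to\infty}f_{\omega_1\cdots\omega_t}(0).\tag{1}$$
The law $\nu$ of $X$ satisfies $\nu=\sum_ep_ef_e\nu$.

**Example 1 (Canonical construction).** Start from a simple undirected graph on $\mathcal A\cup\mathcal S$. Give each regular agent $a$ a link of rate $1/\deg(a)$ to each neighbor, and let all trust parameters equal $\theta$.

The threshold theorem uses only the following properties of the maps $f_e$. For invertible matrices $A_e$, define the *contraction rates* $\chi_1\le\dots\le\chi_n$ by the requirement that the $j$-th largest singular value of $A_{\omega_1\cdots\omega_t}$ is almost surely $e^{-\chi_jt+o(t)}$.

**Definition 1.** A finite family of invertible affine maps $f_e$ of $\mathbb R^n$, $n\ge2$, with probabilities $p_e>0$, is *admissible* if:

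- (a) the matrices $A_e$ generate a Zariski dense subsemigroup of $\mathrm{GL}_n(\mathbb R)$;
- (b) $\chi_1>0$;
- (c) every bounded set lies in a compact set $K$ such that $f_e(K)\subseteq K$ for all $e$.

Formula (1) defines $X$ and $\nu$ for every admissible system. Conditions (b) and (c) hold automatically when the maps are contractions.

**Lemma 1.** *Under Assumption 1, the belief dynamics is admissible, and $\nu$ vanishes on every proper affine subspace.*

*Proof.* Let $E_{ab}$ denote the matrix units. For $e=(a,v)$, we have $A_e=I-\theta_eN_e$, where $N_e=E_{aa}-E_{av}$ if $v$ is regular and $N_e=E_{aa}$ if $v$ is stubborn. Since $N_e^2=N_e$, we have $A_e^t=I-(1-(1-\theta_e)^t)N_e$. The Zariski closure of the semigroup is a group, and it therefore contains $I-(1-u)N_e$ for all $u\neq0$. Thus its Lie algebra $\mathfrak g$ contains every $N_e$, and in particular some $E_{aa}$.

If $E_{aa}\in\mathfrak g$ and $(b,a)$ is a link, then $\mathfrak g$ contains $[E_{aa},E_{bb}-E_{ba}]=E_{ba}$, and hence $E_{bb}$. By strong connectivity, $\mathfrak g$ contains every $E_{bb}$, and $E_{ba}$ for every link between regular agents. Commutators along paths give the remaining matrix units. This proves (a).

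The matrices $A_e$ are substochastic. Let each regular agent, in order of increasing distance from $\mathcal S$, meet a neighbor closer to $\mathcal S$. The resulting word $w^*$ has length $n$ and satisfies $\|A_{w^*}\|_\infty<1$. Counting its occurrences in disjoint blocks gives
$$\chi_1\ge\frac{p_{w^*}}n\log\frac1{\|A_{w^*}\|_\infty}>0.\tag{2}$$
Large cubes $[-R,R]^n$ are invariant, which gives (c).

Now suppose that a proper affine subspace has positive mass, and let $j$ be the least dimension of such a subspace. Distinct $j$-dimensional subspaces intersect in null sets, so those of maximal mass form a finite nonempty family. By stationarity, every $f_e$ permutes this family. If $j\ge1$, this contradicts (a). If $j=0$, the barycenter of the family is fixed by all the maps. It is then a belief vector in which the two ends of every link agree, contrary to Assumption 1. ∎

## 3. A threshold for joint densities

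For an admissible system, the rates are distinct, $\chi_1<\dots<\chi_n$ [5], and $\nu$ has an exact dimension $d\in[0,n]$ [11]. Define
$$h:=I(\omega_1;X)=\sum_ep_e\,\mathrm{KL}(f_e\nu\,\|\,\nu).$$
This is the Furstenberg entropy. In the belief model, it is the information that the current opinion profile carries about the most recent meeting.

**Theorem 1.** *Consider an admissible system, and let $1\le k\le n$.*

*(i) If $k<d$, then $\pi_U\nu$ has a density $\rho_U$ for every $U\in\mathrm{Gr}_k$. There are $q>1$ and $c,C>0$, independent of $U$, such that*
$$\|\rho_U\|_q\le C,\qquad\|\rho_U(\cdot+y)-\rho_U\|_1\le C|y|^c\quad\text{for all }y\in U.$$

*(ii) If $k>d$, then $\pi_U\nu$ is singular for every $U\in\mathrm{Gr}_k$.*

*(iii) With $\gamma_j=\min\{1,\max\{0,d-j+1\}\}$, one has $h=\sum_j\gamma_j\chi_j$. In particular, $d-k$ has the same sign as $h-(\chi_1+\dots+\chi_k)$.*

Part (i) is the main result. Part (ii) is immediate, because $\nu$ is carried by a set of Hausdorff dimension $d$. Part (iii) is essentially the projection theorem of [17] combined with the Ledrappier–Young formula. We include a proof of it, since our maps are not contractions and it follows from the same estimate as (i).

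Lemma 1 and Theorem 1 give the following.

**Corollary 1.** *Let Assumption 1 hold. Any $k$ linearly independent linear combinations of the stationary beliefs have a joint density if $k<d$, and a singular joint law if $k>d$.*

Thus a group of $k$ agents has a joint density when meetings deposit information faster than averaging contracts $k$-dimensional volumes. For $k\ne d$, all groups of size $k$ behave alike, however close their members are to each other or to the stubborn agents.

## 4. Explicit estimates in large-scale networks

We now locate the threshold for the networks of Example 1.

**Theorem 2.** *Consider a canonical network satisfying Assumption 1, with $n\ge3$. Suppose that the regular agents have degree at most $\Delta$, and that $m$ edges join pairs of regular agents. Put $\ell=\log\frac1{1-\theta}$. Then*
$$d>\frac{\lfloor m/2\rfloor}{9\Delta}\min\{\ell,\ell^{-1}\}\ge\frac{n}{36\Delta}\min\{\ell,\ell^{-1}\},\tag{3}$$
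$$n-d\ge n\,\frac{1-\theta}{2\theta}\Big(\ell-\log\big(e\Delta(\Delta+1)\big)\Big).\tag{4}$$
*On a fixed graph, $d\to0$ as $\theta\to1$.*

Since $\ell\ge\theta$, inequality (3) gives the range of trust parameters stated in the Introduction.

### 4.1. Examples

All the examples are canonical networks satisfying Assumption 1.

**Example 2 (Bounded degree).** Fix $\Delta$ and $\theta$. By (3), there is $c>0$ such that every group of at most $cn$ agents has a joint density. If $1-\theta<1/(e\Delta(\Delta+1))$, then (4) shows that, after decreasing $c$, every group of more than $(1-c)n$ agents has a singular law. Both regimes then occupy a positive fraction of the group sizes. No assumption on mixing times or on the number of stubborn agents is needed.

**Example 3 (Connected Erdős–Rényi).** Take edge probability $b\log n/n$, with $b>1$, and fix finitely many stubborn agents in advance. With high probability, the regular agents are connected and $m/\Delta$ is of order $n$. For each fixed $\theta$, the threshold is again of order $n$.

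**Example 4 (Line).** Place regular agents at $1,\dots,n$ and stubborn agents with $x_0<x_{n+1}$ at the ends. Let $\theta\ge1/2$. The dynamics preserves monotonicity, so by Lemma 1 the stationary profile is almost surely strictly increasing.

Let $L_a$ be the event that $X_a$ is strictly closer to $X_{a-1}$ than to $X_{a+1}$, and $R_a$ the event that it is strictly closer to $X_{a+1}$. The measures $f_{(a,a-1)}\nu$ and $f_{(a,a+1)}\nu$ are carried by $L_a$ and $R_a$, respectively. Hence
$$h\ge\frac1{2n}\sum_a\log\frac1{\nu(L_a)\nu(R_a)}\ge\log2 .$$
The rates $\chi_j$ are distinct, and their sum is $\ell$ because $\det A_e=1-\theta$. Thus $\chi_1+\dots+\chi_k<k\ell/n$ for $k<n$. Consequently, any $k<n$ beliefs have a joint density whenever
$$(1-\theta)^k\ge2^{-n}.$$
For $1/2<\theta\le3/4$, a single regular agent has a Cantor distribution, while each of two regular agents has a density.

### 4.2. Proof of Theorem 2

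*Lower bound.* The $\gamma_j$ are nonincreasing with sum $d$, and the $\chi_j$ are increasing with sum $\ell$. Theorem 1(iii) and Chebyshev's sum inequality give
$$d\ge nh/\ell.\tag{5}$$

Let $J=\lfloor\ell^{-1}\log4\rfloor+1$, so that $(1-\theta)^J<1/4$. Consider a path $a-b-c$ of regular agents. Let $\Omega_{ij}$ be the event that $X_i,X_j$ are strictly the closest pair among $X_a,X_b,X_c$.

Suppose that $(i,j)$ is a link within this triple, and let $l$ be the third agent. Outside $\Omega_{jl}$, we have $|X_i-X_j|\le2|X_j-X_l|$, and the right side is almost surely positive by Lemma 1. After $J$ activations of $(i,j)$, we have $|X_i-X_j|<|X_j-X_l|/2$, so the configuration lies in $\Omega_{ij}$. Writing $\tau_{ij}=\|f_{(i,j)}\nu-\nu\|_{TV}$, we obtain
$$\nu(\Omega_{ij})+J\tau_{ij}\ge1-\nu(\Omega_{jl}).$$

Add these inequalities for the links $(a,b)$, $(b,a)$, and $(b,c)$. The three events are disjoint and each appears twice, so $\tau_{ab}+\tau_{ba}+\tau_{bc}\ge1/J$. By Pinsker's inequality, the three corresponding relative entropies sum to at least $2/(3J^2)$.

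A connected graph with $m$ edges contains $\lfloor m/2\rfloor$ edge-disjoint paths of length two [14]. Since $p_e\ge1/(n\Delta)$, inequality (5) yields
$$d\ge\frac{2\lfloor m/2\rfloor}{3\Delta J^2\ell}.$$
Finally, $J^2\ell\le(\ell+\log4)^2/\ell<6\max\{\ell,\ell^{-1}\}$, and $\lfloor m/2\rfloor\ge n/4$. This proves (3).

*Upper bound.* The chain rule and invertibility of the maps give $I(\omega_1\cdots\omega_t;X)=th$. Hence $th$ is at most the logarithm of the number of distinct maps $f_w$ with $|w|=t$.

We count them using the Cartier–Foata normal form [9]. Updates by distinct nonadjacent agents commute. Give each letter a level, one more than the highest level of an earlier letter whose updating agent is equal or adjacent to its own, or level one if there is no such letter. Sorting by level preserves $f_w$, and letters on one level commute.

The updating agents on each level after the first form a subset of the closed neighborhood of those on the previous level. The sequence of these sets is therefore encoded by a binary string of length $n+(\Delta+1)t$ with $t$ ones. There are at most $\binom{n+(\Delta+1)t}{t}\Delta^t$ maps, and so $h\le\log(e\Delta(\Delta+1))$.

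Next, $A_e^{-1}=I+\frac\theta{1-\theta}N_e$. For a row vector $\xi$ and a link $e=(a,v)$,
$$\|\xi A_e^{-1}\|_1\le\|\xi\|_1+\tfrac{2\theta}{1-\theta}|\xi_a|.$$
The updating agent is uniformly distributed. Iteration and Jensen's inequality give $\chi_n\le2\theta/((1-\theta)n)$. Since $\ell-h=\sum_j(1-\gamma_j)\chi_j\le(n-d)\chi_n$, inequality (4) follows.

Lastly, the word in (2) satisfies $\|A_{w^*}\|_\infty\le n(1-\theta)$. Thus $\chi_1\to\infty$ as $\theta\to1$, and $d\le h/\chi_1\to0$. ∎

## 5. Proof of Theorem 1

We fix an admissible system and write $K_0$ for the support of $\nu$.

### 5.1. Results from the literature

For $U\in\mathrm{Gr}_k$, put $U\cdot w=A_w^{\mathsf T}U$. Then
$$\pi_Uf_w=\text{const}+L\,\pi_{U\cdot w},\tag{6}$$
where $L:U\cdot w\to U$ is a linear bijection with the same $k$ singular values as $\pi_UA_w$.

We represent a complete flag by an orthonormal basis $v_1,\dots,v_n$. For an orthogonal matrix $O$ with columns $o_1,\dots,o_n$, put
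$$D_j=\big|\det(\langle v_i,o_l\rangle)_{i,l\le j}\big|,\qquad D_0=1.$$
Note that $D_j$ depends only on the $j$-plane of the flag.

Facts (F1)–(F3) are classical results of Furstenberg, Le Page, and Guivarc'h [5, 6]. They are applied to the exterior powers, which are strongly irreducible and proximal by Zariski density.

**(F1)** The walk generated by the $A_e^{\mathsf T}$ has a unique stationary measure $\mu$ on complete flags. Its marginal $\mu_k$ on $\mathrm{Gr}_k$ satisfies, uniformly in $U$,
$$\Big|\mathbb E\,\varphi(U\cdot\omega_1\cdots\omega_t)-\int\varphi\,d\mu_k\Big|\le Ce^{-ct}\operatorname{Lip}(\varphi).$$

**(F2)** Let $\varepsilon>0$. Outside probability $Ce^{-ct}$, uniformly in $U$, the singular values of $\pi_UA_{\omega_1\cdots\omega_t}$ are within a factor $e^{\varepsilon t}$ of $e^{-\chi_1t},\dots,e^{-\chi_kt}$. Indeed, the product of the first $j$ lies between $|\wedge^jA_w^{\mathsf T}u|$ and $\|\wedge^jA_w\|$ for a fixed unit $u\in\wedge^jU$, and the large deviation theorem applies to both.

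**(F3)** For some $\alpha>0$, one has $\mu(D_j<r)\le Cr^\alpha$ for all $O$, $j$, and $r>0$.

For a function $\varphi$ of the $k$-plane of a flag, $k<n$, let $\partial\varphi$ be its derivative when $v_k$ is rotated towards $v_{k+1}$. Its absolute value depends only on the flag.

**(F4)** (Li [16, Theorem 1.7].) There is $\varepsilon_0>0$ such that the following holds for all large $\tau$. Let $\varphi$ be a real $C^2$ function on $\mathrm{Gr}_k$, and $g$ a function on flags with $0\le g\le1$. Suppose that $\|\varphi\|_{C^2}$ and $\operatorname{Lip}(g)$ are at most $\tau^{\varepsilon_0}$, and that $|\partial\varphi|\ge\tau^{-\varepsilon_0}$ on the support of $g$. Then
$$\Big|\int e^{i\tau\varphi}g\,d\mu\Big|\le\tau^{-\varepsilon_0}.$$

This is the case of Li's theorem in which the phase factors through one Grassmannian. Only one simple-root derivative is then nonzero, and the stated bounds imply the goodness condition of [16, Definition 4.1].

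Finally, let $U\sim\mu_k$ be independent of $\omega$, and define
$$h_k=I(\omega_1;\pi_UX\mid U),\qquad\gamma_k=\frac{h_k-h_{k-1}}{\chi_k},\qquad d_k=\gamma_1+\dots+\gamma_k,$$
with $h_0=0$. Thus $h_n=h$. We will show that these $\gamma_k$ are the numbers in Theorem 1(iii).

**(F5)** (Feng [11, Theorems 1.3 and 1.4].) For $\mu_k$-almost every $U$, the measure $\pi_U\nu$ has exact dimension $d_k$. In particular, $d_n=d$ and $0\le\gamma_k\le1$.

### 5.2. Slopes of random subspaces

Let $k<n$, and fix an orthogonal matrix $O$. If $D_k(U)>0$, then $U$ is the row space of $[\,I\ \ \Gamma\,]O^{\mathsf T}$ for a unique $k\times(n-k)$ matrix $\Gamma$. Since $D_k=\det(I+\Gamma\Gamma^{\mathsf T})^{-1/2}$, we have
$$\pi_U=M\,[\,I\ \ \Gamma\,]\,O^{\mathsf T},\qquad\|M\|\le1,\qquad\|M^{-1}\|,\ \|\Gamma\|\le1/D_k,\tag{7}$$
for a linear bijection $M:\mathbb R^k\to U$. Let $\zeta\in\mathbb R^k$ be the first column of $\Gamma$, and set $\zeta=0$ if $D_k=0$.

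**Definition 2.** A random $U\in\mathrm{Gr}_k$ is *$R$-diffuse* if, for every $O$,
$$\mathbb P(D_k<1/u)\le C_0u^{-\alpha},\qquad|\mathbb E\,e^{i\langle\xi,\zeta\rangle}|\le C_0|\xi|^{-\alpha},$$
whenever $1\le u\le R$ and $1\le|\xi|\le R$.

**Lemma 2.** *The constants $C_0$, $\alpha\in(0,1]$, and $\beta>0$ can be chosen so that:*

- *a subspace with law $\mu_k$ is $R$-diffuse for every $R$;*
- *$U_0\cdot\omega_1\cdots\omega_t$ is $e^{\beta t}$-diffuse for every $U_0\in\mathrm{Gr}_k$ and every $t$.*

*Proof.* Let $U\sim\mu_k$. The first bound is (F3). For the second, an orthogonal change of the first $k$ columns of $O$ reduces the phase to $\tau\Gamma_{k1}$, where $\tau=|\xi|$.

For $i,j\in\{k,k+1\}$, let $m_{ij}$ be the minor of $(\langle v_a,o_b\rangle)$ with rows $1,\dots,k-1,i$ and columns $1,\dots,k-1,j$. Cramer's rule gives $\Gamma_{k1}=m_{k,k+1}/m_{kk}$. By the Desnanot–Jacobi identity,
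$$|\partial\Gamma_{k1}|=\frac{|m_{kk}m_{k+1,k+1}-m_{k,k+1}m_{k+1,k}|}{m_{kk}^2}=\frac{D_{k-1}D_{k+1}}{D_k^2}.$$

Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. For $u\ge1$, put
$$g=\vartheta(uD_{k-1})\,\vartheta(uD_k)\,\vartheta(uD_{k+1}),\qquad\varphi=\vartheta(4uD_k)\,\Gamma_{k1}.$$
Their norms in (F4) are bounded by a fixed polynomial in $u$. On the support of $g$, we have $\varphi=\Gamma_{k1}$ and $|\partial\varphi|\ge1/(4u^2)$. Also, $\int(1-g)\,d\mu\le Cu^{-\alpha}$ by (F3). Taking $u$ to be a small power of $\tau$ and applying (F4) proves the first claim, after decreasing $\alpha$.

For the second claim, apply (F1) to $\vartheta(uD_k/2)$, to $\vartheta(|\xi|D_k)$, and to $\vartheta(|\xi|D_k)e^{i\langle\xi,\zeta\rangle}$. Their Lipschitz constants are $O(u)$, $O(|\xi|)$, and $O(|\xi|^3)$. For $u,|\xi|\le e^{\beta t}$ and $\beta$ small, the errors are absorbed by increasing $C_0$. ∎

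### 5.3. Overlap estimates

From now on, $T$ is a large integer and $\varepsilon>0$ is small. We use the following conventions.

- $A\lesssim B$ means that $A\le e^{C\varepsilon T}B$ for all large $T$, with $C$ independent of $\varepsilon$ and $T$. We write $A\approx B$ if $A\lesssim B\lesssim A$.
- A quantity is *negligible* if it is at most $e^{-cT}$ for all large $T$, where $c>0$ may depend on $\varepsilon$.
- A word $w$ of length $t\le T/\chi_1$ is *$U$-typical* if the singular values of $\pi_UA_w$ are within a factor $e^{\varepsilon T}$ of $e^{-\chi_jt}$, $j\le\dim U$.

All estimates are uniform in the subspaces and words involved. Words of length at most a small multiple of $\varepsilon T$ are always typical. By (F2), the atypical words of any given length therefore have negligible probability.

**Lemma 3.** *Let $1\le k\le n$, $U\in\mathrm{Gr}_k$, and $t\le T/\chi_1$. There is a set $G(U,t)$ of $U$-typical words of length $t$, whose complement has negligible probability, such that*
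$$\sum\big\{p_w:\ w\in G(U,t),\ \pi_Uf_w(K_0)\cap B\ne\emptyset\big\}\lesssim e^{-h_kt}$$
*for every ball $B\subset U$ of radius $\lesssim e^{-\chi_kt}$.*

*Proof.* For $V\sim\mu_k$, take the conditional law of $\omega_1$ given $(V,\pi_VX)$. Mix it with a small multiple of $p$, and apply Lusin's theorem. This gives continuous positive functions $q_e$ on $\mathrm{Gr}_k\times\mathbb R^n$, with $\sum_eq_e=1$, such that the continuous function
$$g(V)=\mathbb E\log\frac{q_{\omega_1}(V,\pi_VX)}{p_{\omega_1}}$$
satisfies $\int g\,d\mu_k>h_k-\varepsilon$.

Let $K$ be a compact invariant set containing the closed $1$-neighborhood of $K_0$. Write $U_i=U\cdot w_1\cdots w_i$, and define
$$\Phi(U,w)=\min_{x\in K}\sum_{i=1}^t\log\frac{q_{w_i}\big(U_{i-1},\pi_{U_{i-1}}f_{w_i\cdots w_t}(x)\big)}{p_{w_i}}.$$
Invariance of $K$ gives $\Phi(U,vw)\ge\Phi(U,v)+\Phi(U\cdot v,w)$.

The diameter of $f_{\omega_i\cdots\omega_t}(K)$ tends to zero in probability as $t-i\to\infty$. This set contains a point with law $\nu$, namely the limit (1) formed from $\omega_i,\omega_{i+1},\dots$. Uniform continuity and (F1) give, uniformly in $U$,
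$$\mathbb E\,\Phi(U,\omega_1\cdots\omega_t)=\sum_{i<t}\mathbb E\,g(U_i)+o(t)=t\int g\,d\mu_k+o(t).$$
Choose $t_0$ such that this expectation at $t=t_0$ is at least $(h_k-2\varepsilon)t_0$ for every $U$. Split a word into blocks of length $t_0$ and apply the Azuma–Hoeffding inequality. We obtain $\Phi(U,w)\ge h_kt-C\varepsilon T$ outside negligible probability. Let $G(U,t)$ consist of the $U$-typical words satisfying this inequality.

Fix $z\in U$. By (6), there is a unique $z_i\in U_i$ with $\pi_Uf_{w_1\cdots w_i}(z_i)=z$, and it depends only on $w_1,\dots,w_i$. Hence
$$Q_z(w)=\prod_{i=1}^tq_{w_i}(U_{i-1},z_{i-1})$$
is a probability distribution on words of length $t$. If $z=\pi_Uf_w(x)$ with $x\in K$, then $z_{i-1}=\pi_{U_{i-1}}f_{w_i\cdots w_t}(x)$, and so $Q_z(w)\ge p_we^{\Phi(U,w)}$. The words of $G(U,t)$ with $z\in\pi_Uf_w(K)$ therefore have total probability $\lesssim e^{-h_kt}$.

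For typical $w$, the set $\pi_Uf_w(K)$ contains the $e^{-\chi_kt-\varepsilon T}$-neighborhood of $\pi_Uf_w(K_0)$. A net of $B$ with this mesh has $\lesssim1$ points. Summing over the net proves the lemma. ∎

The next lemma is a form of the Ledrappier–Young lower bound that holds in every direction, with an exponentially small exceptional mass.

**Lemma 4.** *Let $L:\mathbb R^n\to\mathbb R^k$ have singular values $e^{T_1}\ge\dots\ge e^{T_k}$, where $0\le T_j\le T$. There is a measure $\nu'\le\nu$, with $\nu-\nu'$ of negligible mass, such that $L\nu'$ gives every unit ball mass $\lesssim\exp(-\sum_{j\le k}\gamma_jT_j)$.*

*Proof.* Let $V_j$ be spanned by the first $j$ right singular vectors of $L$. Put $t_j=\lfloor T_j/\chi_j\rfloor$ and $t_{k+1}=0$. Split each word of length $t_1$ as $w=w^{(k)}\cdots w^{(1)}$, where $w^{(j)}$ has length $t_j-t_{j+1}$. Let $v^{(j)}$ be the prefix preceding $w^{(j)}$.

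Keep $w$ if, for each $j$, the prefix $v^{(j)}$ is $V_j$-typical and $w^{(j)}\in G(V_j\cdot v^{(j)},t_j-t_{j+1})$. Let $\nu'$ be the sum of $p_wf_w\nu$ over the words kept. The omitted mass is negligible.

Fix a unit ball $B$. The set $\pi_{V_j}L^{-1}(B)$ lies in a ball of radius $e^{-T_j}$. Suppose that a kept word satisfies $Lf_w(K_0)\cap B\ne\emptyset$. By (6), the set $\pi_{V_j\cdot v^{(j)}}f_{w^{(j)}}(K_0)$ meets a ball, determined by $B$ and $v^{(j)}$, of radius
$$\lesssim e^{-T_j+\chi_jt_{j+1}}\le e^{-\chi_j(t_j-t_{j+1})}.$$
Given the prefix, Lemma 3 bounds the probability of such a block by $\lesssim e^{-h_j(t_j-t_{j+1})}$. Multiply these bounds, and use
$$\sum_jh_j(t_j-t_{j+1})=\sum_j(h_j-h_{j-1})t_j=\sum_j\gamma_jT_j+O(1).\qquad∎$$

### 5.4. Smoothing by random shears

Say that a measure is *$r$-close* to a function $F\ge0$ if, after deleting mass at most $r$, it can be transported onto the measure with density $F$ without moving any point by more than $r$. The following lemma is the central step.

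**Lemma 5.** *Let $1\le k<n$ and $\gamma_{k+1}>0$. For every sufficiently small $\delta>0$, there is $\kappa>0$ such that, for all large $T$, there is an integer $s$ with $0\le\chi_ks\le(1-\kappa)T$ and the following property.*

*Let $U\in\mathrm{Gr}_k$ be $e^{\delta T}$-diffuse, and let $v$ be an independent random word of length $s$. With probability at least $1-e^{-\kappa T}$, the image $\lambda$ of $\nu$ under $e^T\pi_Uf_v$ is $e^{-\kappa T}$-close to a smooth function $F$ satisfying*
$$\|\nabla F\|_2^2\le\frac{e^{-\kappa T}}N,\qquad\text{where }N:=e^{d_kT-h_ks}.$$

Here $N$ is the number of unit balls that $\lambda$ is expected to occupy. A measure spread irregularly over them would have squared gradient norm about $1/N$.

*Proof.* Put
$$\chi=\chi_{k+1},\qquad\eta=\frac{h_{k+1}-h_k}4\in\Big(0,\frac\chi4\Big],\qquad t=\Big\lfloor\frac{\delta T}\chi\Big\rfloor,\qquad s=\Big\lfloor\frac{T-(\chi-\eta)t}\chi\Big\rfloor.$$
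Let $\chi_*=\min_j(\chi_{j+1}-\chi_j)$. For small $\delta$ and large $T$,
$$\chi_*s\ge3\chi t,\qquad\chi_k(s+t)\le(1-\delta)T.\tag{8}$$
We choose $\varepsilon$ small after fixing $\delta$, and choose $\kappa$ last.

*Step 1: the projection is nearly a shear.* Fix an $\mathbb R^n$-typical word $v$. Write its singular value decomposition as $A_v=\sum_j\sigma_jo_ju_j^{\mathsf T}$, so that $\sigma_j\approx e^{-\chi_js}$. Let $O$ have columns $o_j$, and let $V_j=\operatorname{span}(u_1,\dots,u_j)$. Define
$$z(x)=e^T\big(\sigma_j\langle u_j,x\rangle\big)_{j\le k}\in\mathbb R^k,\qquad y(x)=e^T\sigma_{k+1}\langle u_{k+1},x\rangle\in\mathbb R.$$
Note that $e^T\sigma_{k+1}\approx e^{(\chi-\eta)t}$.

Call $U$ *good* if $D_k(U)\ge e^{-\varepsilon T}$. This fails with negligible probability. For good $U$ and $x\in K_0$, formula (7) gives
$$e^T\pi_Uf_v(x)=\text{const}+M\big(z(x)+y(x)\zeta+\mathrm{err}(x)\big).\tag{9}$$
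The error vanishes if $k+1=n$. Otherwise, by (8),
$$|\mathrm{err}(x)|\lesssim e^T\sigma_{k+2}\lesssim e^{(\chi-\eta)t-\chi_*s}\le e^{-\eta t}.$$

*Step 2: overlapping pieces lie at different heights $y$.* Let $W$ consist of the words in $G(V_k,t)\cap G(V_{k+1},t)$ that are $V_j$-typical for every $j\le n$. Its complement has negligible probability.

Partition $\mathbb R^k$ into cubes $Q$ of side $e^{\chi t}$. If $z(x)$ and $z(x')$ lie in the same cube, then by (8),
$$|\pi_{V_k}(x-x')|\lesssim\frac{e^{\chi t-T}}{\sigma_k}\lesssim e^{\eta t-\chi_*s}\le e^{-2\chi t}.\tag{10}$$
Let $W_Q$ be the set of $w\in W$ for which $f_w(K_0)\cap z^{-1}(Q)$ is nonempty. For $w\in W_Q$, choose a value $y_{wQ}$ taken by $y$ on this set. We claim that
$$|y(x)-y_{wQ}|\lesssim e^{-\eta t}\qquad\text{on }f_w(K_0)\cap z^{-1}(Q).\tag{11}$$

To see this, write $A_w^{\mathsf T}u_{k+1}=A_w^{\mathsf T}u+b$, with $u\in V_k$ and $b\perp A_w^{\mathsf T}V_k$. The length of $b$ is the ratio of the Jacobians of $A_w^{\mathsf T}$ on $V_{k+1}$ and on $V_k$, so $|b|\approx e^{-\chi t}$. Also $|A_w^{\mathsf T}u|\le\|A_w\|\lesssim1$, so $|u|\lesssim e^{\chi_kt}$. For two points $x,x'$ of the set in (11),
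$$|\langle u_{k+1},x-x'\rangle|\le|\langle u,x-x'\rangle|+|b|\operatorname{diam}K_0\lesssim e^{-\chi t}.$$
Multiplying by $e^T\sigma_{k+1}$ proves (11).

By (10) and Lemma 3 for $V_k$,
$$\sum_{w\in W_Q}p_w\lesssim e^{-h_kt}.\tag{12}$$
Now fix $y_0\in\mathbb R$. The projection onto $V_{k+1}$ of $\{x:z(x)\in Q,\ |y(x)-y_0|\le e^{\eta t}\}$ is covered by $\lesssim e^{2\eta t}$ balls of radius $e^{-\chi t}$. Lemma 3 for $V_{k+1}$ gives
$$\sum_{w\in W_Q:\ |y_{wQ}-y_0|\le e^{\eta t}}p_w\lesssim e^{2\eta t-h_{k+1}t}=e^{-h_kt-2\eta t}.\tag{13}$$

*Step 3: construction of $F$.* For $w\in W$, the linear map $z\circ A_w$ has singular values $\approx e^{T-\chi_j(s+t)}$, $j\le k$. Indeed, the product of the first $j$ is bounded above by submultiplicativity on $\wedge^j$. It is bounded below by keeping only the first $j$ coordinates of $z$ and using $V_j$-typicality.

By (8), Lemma 4 applies to this map. After deleting negligible mass from the image of $\nu$ under $z\circ f_w$, we obtain a measure $\lambda_w$ that gives every unit ball mass
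$$\lesssim e^{-d_kT+h_k(s+t)}=e^{h_kt}/N.$$

Let $F_{wQ}=P_{e^{-\varepsilon T}}*(\lambda_w|_Q)$. Each derivative of $F_{wQ}$ of order at most two has supremum norm $\lesssim e^{h_kt}/N$ and $L^1$ norm $\lesssim\lambda_w(Q)$. Hence
$$\sum_Q\int(1+|\xi|^4)\,|\widehat F_{wQ}(\xi)|^2\,d\xi\lesssim e^{h_kt}/N.\tag{14}$$
Neither $F_{wQ}$ nor $y_{wQ}$ depends on $U$. Define
$$F_Q=\sum_{w\in W_Q}p_w\,F_{wQ}(\cdot-y_{wQ}\zeta).$$

For good $U$, let $F$ be the density of the image of $\sum_QF_Q$ under the affine map $\text{const}+M$ in (9). By (9) and (11), $\lambda$ is $r$-close to $F$ for a negligible $r$.

Moreover, $|y_{wQ}\zeta|\lesssim e^{(\chi-\eta)t}$, which is smaller than the side of a cube. The supports of the $F_Q$ thus have bounded overlap. Together with (7), this gives
$$\|\nabla F\|_2^2\lesssim\sum_Q\|\nabla F_Q\|_2^2\qquad\text{for good }U.\tag{15}$$

*Step 4: averaging over the shear.* Let $\phi(\xi)=\mathbb E\,e^{i\langle\xi,\zeta\rangle}$, the expectation being over all $U$. Expand the square in Plancherel's formula and use $2|ab|\le|a|^2+|b|^2$. This yields
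$$\mathbb E\|\nabla F_Q\|_2^2\le C\sum_{w\in W_Q}p_w\int|\xi|^2\,|\widehat F_{wQ}(\xi)|^2\,\Sigma_{wQ}(\xi)\,d\xi,$$
where
$$\Sigma_{wQ}(\xi)=\sum_{w'\in W_Q}p_{w'}\,\big|\phi\big((y_{wQ}-y_{w'Q})\xi\big)\big|.$$

Suppose first that $e^{-\eta t/2}\le|\xi|\le e^{\eta t/2}$. The terms with $|y_{wQ}-y_{w'Q}|\le e^{\eta t}$ are controlled by (13). In every other term, the argument of $\phi$ has length between $e^{\eta t/2}$ and $e^{\chi t}\le e^{\delta T}$. Diffuseness and (12) then give
$$\Sigma_{wQ}(\xi)\lesssim e^{-h_kt-\alpha\eta t/2}.$$
For all other $\xi$, we have $|\xi|^2\le e^{-\eta t}(1+|\xi|^4)$, while $\Sigma_{wQ}(\xi)\lesssim e^{-h_kt}$ by (12). In both cases,
$$|\xi|^2\,\Sigma_{wQ}(\xi)\lesssim e^{-h_kt-\alpha\eta t/2}(1+|\xi|^4).$$

Summing over $Q$ and using (14), we obtain
$$\mathbb E\sum_Q\|\nabla F_Q\|_2^2\lesssim e^{-\alpha\eta t/2}/N.$$
Since $t$ is proportional to $T$, the lemma follows from (15) and Markov's inequality, on taking $\varepsilon$ and then $\kappa$ small. ∎

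### 5.5. Proof of part (iii)

It suffices to prove the following lemma. It forces the sequence $(\gamma_j)$ to consist of ones, followed by at most one fractional value and then zeros. Its sum is $d$ by (F5), and $h=\sum_j\gamma_j\chi_j$ by definition.

**Lemma 6.** *If $1\le k<n$ and $\gamma_{k+1}>0$, then $\gamma_1=\dots=\gamma_k=1$.*

*Proof.* Suppose that $d_k<k$. Fix $\delta$ and $\kappa$ as in Lemma 5, and take a new $\varepsilon$, small compared with $\kappa(k-d_k)$.

By Lemma 2, Markov's inequality, and the Borel–Cantelli lemma, for $\mu_k$-almost every $U$ the conclusion of Lemma 5 holds with probability $1-o(1)$ over $v$. Fix such a $U$ for which (F5) also holds. Then $\pi_U\nu$ gives mass $1-o(1)$ to a union of $\lesssim e^{d_kT}$ balls of radius $e^{-T}$.

Let $N_v$ be the number of these balls that meet $\pi_Uf_v(K_0)$. Since $\chi_ks\le T$, Lemma 3 gives
$$\sum_{v\in G(U,s)}p_vN_v\lesssim e^{d_kT-h_ks}=N.$$
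By Markov's inequality, we can choose a $U$-typical word $v$ for which the conclusion of Lemma 5 holds and $\lambda$ gives mass at least $3/4$ to a union of $\lesssim N$ unit balls. Doubling the balls gives a set $\Omega$ of volume $|\Omega|\lesssim N$ with $\int_\Omega F\ge1/2$.

Put $R=e^{\kappa T/4}$. By the Cauchy–Schwarz inequality,
$$\int_\Omega|F-P_R*F|\le|\Omega|^{1/2}R\,\|\nabla F\|_2\lesssim e^{-\kappa T/4}.$$
Now apply Lemma 4 to $R^{-1}e^T\pi_UA_v$. After a negligible deletion, $\lambda$ gives every ball of radius $R$ mass $\lesssim R^{d_k}/N$. Since $P_R*F(x)\le CR^{-k}\lambda(B(x,2R))$, it follows that
$$\int_\Omega P_R*F\le e^{C\varepsilon T}R^{d_k-k}+o(1).$$
Both integrals tend to zero, contradicting $\int_\Omega F\ge1/2$. ∎

### 5.6. Proof of part (i)

Let $k<d$. By part (iii), $\gamma_{k+1}>0$, $d_k=k$, and $h_k=\chi_1+\dots+\chi_k$. Define
$$\psi_T=P_{e^{-T}}-P_{e^{-T-1}},\qquad S(U,T)=\|\psi_T*\pi_U\nu\|_1\le2.$$
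Choose $b>0$ with $\|A_e^{\pm1}\|\le e^b$ for all $e$. Fix $\delta<\beta/(9b)$ small enough for Lemma 5, and take $\varepsilon$ small compared with the resulting $\kappa$.

*Diffuse subspaces.* Let $U$ be $e^{\delta T}$-diffuse. Outside negligible probability, the word $v$ is $U$-typical and the conclusion of Lemma 5 holds. The measure $\lambda$ then lies in an ellipsoid with semiaxes $\lesssim e^{T-\chi_js}$, $j\le k$. Hence the support of $F$ has volume $\lesssim e^{kT-h_ks}=N$, and the Cauchy–Schwarz inequality gives $\|\nabla F\|_1\lesssim e^{-\kappa T/2}$. Therefore
$$\|\psi_T*\pi_Uf_v\nu\|_1=\|\psi_0*\lambda\|_1\le Ce^{-\kappa T}+2\|\nabla F\|_1$$
is negligible. Since $\nu=\sum_vp_vf_v\nu$, we conclude that
$$\mathbb E\,S(U,T)\le Ce^{-cT}\qquad\text{for every }e^{\delta T}\text{-diffuse }U.\tag{16}$$

*Fixed subspaces.* Fix $U_0\in\mathrm{Gr}_k$. Let $w$ be a random word of length $\lfloor T/(4b)\rfloor$, and put $U=U_0\cdot w$. By Lemma 2, $U$ is $e^{2\delta T}$-diffuse for large $T$. By (6),
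$$\pi_{U_0}f_w=\text{const}+L\pi_U,\qquad\|L^{\pm1}\|\le e^{T/4}.$$
With $T_0=\lceil T/2\rceil$ and $\nu_U=\pi_U\nu$, decompose
$$\nu_U=\big(\nu_U-P_{e^{-2T}}*\nu_U\big)+\big(P_{e^{-2T}}-P_{e^{-T_0}}\big)*\nu_U+P_{e^{-T_0}}*\nu_U.$$
Push each term forward by $L$, convolve with $\psi_T$, and take the $L^1$ norm.

- The first term comes from moving points by at most $e^{T/4-2T}$. Since $\|\nabla\psi_T\|_1\le Ce^T$, it contributes at most $Ce^{-3T/4}$.
- The second contributes at most $2\sum_{T_0\le T'<2T}S(U,T')$.
- The third becomes a density whose gradient has $L^1$ norm at most $Ce^{T/4+T/2}$. It contributes at most $Ce^{-T/4}$.

Averaging over $w$ and applying (16) at each $T'$ gives
$$\sup_{U_0\in\mathrm{Gr}_k}S(U_0,T)\le Ce^{-cT}.\tag{17}$$

For every $U$, the functions $P_{e^{-T}}*\pi_U\nu$ therefore converge in $L^1$. Their limit $\rho_U$ is a density for $\pi_U\nu$, and it lies within $Ce^{-cT}$ of the $T$-th function. Consequently,
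$$\|\rho_U(\cdot+y)-\rho_U\|_1\le Ce^{-cT}+Ce^T|y|.$$
For small $|y|$, taking $e^T$ of order $|y|^{-1/2}$ gives the stated modulus of continuity. Finally, $\|\psi_T*\pi_U\nu\|_\infty\le Ce^{kT}$. Interpolation with (17) shows that the $L^q$ norms of these functions are summable, uniformly in $U$, for $q>1$ close to one. ∎

## 6. Conclusion

For a strongly connected society with partial trust and conflicting stubborn agents, the dimension of the stationary law separates the groups whose beliefs have a joint density from those whose joint law is singular. On canonical networks of bounded degree, this dimension is proportional to the population for every fixed trust parameter. The Cantor sets and arithmetic exceptions of the one-agent model are therefore absent from the beliefs of any fixed number of agents once such a network is large.

Two questions remain. The proof uses the inequality $\gamma_{k+1}>0$, so it does not decide the critical case $k=d$, which includes the full belief vector when $d=n$. Also, the constants in Theorem 1 depend on the network, and we have not determined when the densities are bounded or smooth.
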